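\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\Pk}{\mathsf P}
\newcommand{\Ent}{\mathsf H}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\tm}{t_{\mathrm{mix}}}

\begin{document}

\begin{abstract}
Compositional abstractions of stochastic switched networks are built on Lyapunov functions, a dwell-time, and a small-gain condition. We show that on chains and planar grids, mixing of the individual modes already yields a dwell-time and a small-gain certificate. We consider identical subsystems with nearest-neighbor coupling, bounded transition densities, and finitely many modes that are applied synchronously. Suppose that each mode forgets its initial condition on boxes of radius $L$, to accuracy $L^{-3}$, in time $o(L^{1/20})$. Then there is a dwell-time under which every switching signal forgets exponentially fast on each finite set of subsystems. Moreover, all these signals satisfy one multi-step small-gain inequality. Its weights are exponentially tilted in space, and constant weights are in general impossible. No monotonicity, reversibility, positivity, or incremental stability is assumed. If the mixing time is $O(\log L)$, it suffices to hold a mode for $O(\log G)$ out of every $G$ steps, and the subsystems may apply arbitrary asynchronous nearest-neighbor feedback in between. This order is optimal. For local observables and local rewards, we deduce abstraction errors and near-optimal sampled supervisors whose guarantees depend on neither the network size nor the horizon. Counterexamples show that a dwell-time need not exist for non-identical subsystems on a planar grid, or without the density bound. Grids of dimension three or more remain open.
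\end{abstract}

\title[A Converse Small-Gain Theorem for Stochastic Switched Networks]{A Converse Small-Gain Theorem and a Size-Independent Dwell-Time for Homogeneous Stochastic Switched Networks on Chains and Planar Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} Switching slowly enough among finitely many stable linear systems preserves stability \cite{Morse,Liberzon}. Lavaei, Soudjani, and Zamani \cite{LSZ} brought this principle to networks of stochastic switched systems. Their goal is a finite abstraction whose error does not grow with the number of subsystems. They assume incremental Lyapunov functions for the modes, a dwell-time computed from these functions, and a small-gain condition on the interconnection.

These hypotheses are much stronger than stability in distribution. A noisy network can forget its initial condition quickly even though its trajectories do not contract and its gains are large. This raises two questions. If each mode mixes, is there a dwell-time that works for every network size? And does a small-gain certificate then have to exist?

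The classical argument gives no answer. After $k$ steps, a mixing mode has erased its initial condition from boxes of radius about $e^{ck}$. However, the information may survive in correlations of longer range, and the next mode may preserve these correlations. Waiting until the whole network has mixed requires a dwell-time that grows with its size. The obstruction is real: Subsection~\ref{sub:limits} gives two rapidly mixing modes for which no dwell-time exists.

{\bf Our Contributions.} We answer both questions affirmatively for identical subsystems on a chain or a planar grid. The standing conditions are nearest-neighbor coupling, bounded transition densities, and finitely many synchronously applied modes, each mixing on boxes of radius $L$ in time $o(L^{1/20})$.

First, we prove a converse small-gain theorem (Theorem~\ref{thm:gain}). One gain kernel and one family of weights serve all admissible switching signals. The weights are exponential in the position of the subsystem. They certify that a discrepancy between two trajectories can be \emph{moved} in a prescribed direction, even when it cannot be removed.

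Second, we obtain a dwell-time theorem (Theorem~\ref{thm:dwell} and Corollary~\ref{cor}). For modes with logarithmic mixing time, $k_d$ steps in one mode compensate for $e^{ck_d}$ steps of arbitrary nearest-neighbor dynamics. For linear systems, by contrast, the tolerated unstable time is only proportional to the stable time \cite{Zhai}. The exponential order cannot be improved.

Third, for local observables and rewards, we bound the error of finite Markov decision processes (MDPs) uniformly in the network size and the horizon. We also show that a supervisor reading only the subsystems within distance $O(\log(1/\epsilon))$ of the reward is $\epsilon$-optimal among all centralized supervisors with the same sampling instants (Theorem~\ref{thm:abs}).

The main tool is an entropy inequality on $\Z^2$ (Lemma~\ref{lem:dir}). Long-range correlations can run along the boundary of a half-plane, but bounded densities prevent them from doing so in many directions at once.

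{\bf Recent Works.} Compositional abstractions are developed in \cite{LSZ,SAM,Saharsh}, and the error in \cite{SAM} grows with the number of subsystems. The size-independent estimate in \cite{LSZ} concerns the maximum norm over the whole network. Its proof bounds the expectation of a maximum by the maximum of the expectations, which is not valid in general. We do not use that estimate, and our guarantees concern the laws of finite groups of subsystems. For deterministic networks, multi-step small-gain conditions are known to be non-conservative \cite{GLW}.

Each of our modes is a probabilistic cellular automaton with a general state space. Gain inequalities for such processes go back to Vaserstein \cite{Vas}, and multi-step criteria to Maes and Shlosman \cite{MS}. The closest result we know is due to B\'erard \cite{Berard}. For a single exponentially ergodic one-dimensional automaton with finite alphabet and positive rates, he constructs a local coupling from the past, and deduces a finite-size criterion and stability under small perturbations. His coupling may well give a dwell-time for that class. Our argument is different, requires neither positivity nor a finite alphabet, and covers the plane. The example of Subsection~\ref{sub:tilt} shows a phenomenon that it has to accommodate.

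The effect of small perturbations on rapidly mixing dynamics is studied in \cite{Cubitt,Stable}, whereas a switch is not a small change. We use the telescoping argument of \cite{Cubitt} for the abstraction error. Entropy is used in \cite{MT} to prove rapid mixing when a product measure is stationary. We borrow the idea of converting small conditional mutual information into a local resampling step from \cite{BK}. The special role of the plane is reminiscent of \cite{MOS}.

\section{Networks of Discrete-Time Stochastic Switched Systems}

\subsection{Notation}
For $v\in\Z^2$, let $|v|$ be the maximum norm, and let $B_r=\{v:|v|\le r\}$. Each subsystem has the same standard Borel state space $X$. A function on $X^{\Z^2}$ is \emph{local} if it is bounded, measurable, and depends on finitely many coordinates. We write $\|f\|$ for the supremum norm, and
\[
\delta_U(f)=\sup\{|f(x)-f(x')|:\ x=x'\text{ outside }U\},\qquad \delta_v=\delta_{\{v\}} .
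\]
For local $f$ we have $\delta_U(f)\le\sum_{u\in U}\delta_u(f)$. Total variation distances take values in $[0,1]$.

\subsection{Networks and Modes}
A \emph{local kernel} updates all subsystems independently, each according to its own neighborhood:
\[
Q(x,\cdot)=\bigotimes_{v\in\Z^2}T_v(\cdot\,|\,x_{v+B_1}).
\]
We write $Qf(x)=\int f\,dQ(x,\cdot)$, so that the leftmost factor of a product of kernels acts first in time. A local kernel satisfies $\delta_U(Qf)\le\delta_{U+B_1}(f)$.

A \emph{mode} $p\in\{1,\dots,m\}$ is a local kernel $\Pk_p$ in which all subsystems use the same transition law $T_p$. A chain is regarded as one row of a planar network with independent rows. Finite rings and tori are treated in Section~\ref{sec:abs}.

\begin{assumption}\label{as:dens}
There are a probability measure $\nu$ on $X$ and a constant $D$ such that $T_p(\cdot\,|\,w)\le D\nu$ for all $p$ and $w$. We put $b=\max\{1,\log D\}$.
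\end{assumption}

This holds for every finite $X$. It also holds for systems with nondegenerate additive Gaussian noise and bounded drift whose states are saturated to a box.

\subsection{Mixing Time and Dwell-Time}
Let $\tm(L)$ be the least $t\ge1$ such that, for all $p,x,x'$, the marginals on $B_L$ of $\Pk_p^t(x,\cdot)$ and $\Pk_p^t(x',\cdot)$ are within total variation distance $L^{-3}$. This quantity involves no switching.

\begin{definition}
Let $k_d\le G$ be positive integers. A \emph{period} is a product $\Pk_p^{k_d}Q'$, where $p$ is a mode and $Q'$ is a product of at most $G-k_d$ arbitrary local kernels. A sequence of local kernels is an \emph{admissible schedule} if it is a concatenation of periods.
\end{definition}

The kernels in $Q'$ may vary with the site and the time, and need not have densities. In particular, each subsystem may choose its own mode as a function of its neighbors' states. If $G=2k_d$, every synchronous switching signal with dwell-time $k_d$ gives an admissible schedule.

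\begin{assumption}\label{as:dwell}
For some integer $S\ge\max\{S_0,\,bmG\}$, we have
\[
k_d\ \ge\ 400\,\tm(S^{20}).
\]
\end{assumption}

Here $S_0$ is a universal constant, used only to absorb numerical factors. Throughout, we write
\[
R=S^{20},\qquad \ell=S^{19},\qquad q=R^2,\qquad t=\tm(R).
\]

\section{A Converse Small-Gain Theorem}

\begin{theorem}\label{thm:gain}
Let Assumptions~\ref{as:dens} and~\ref{as:dwell} hold. There are a function $\gamma:\Z^2\to[0,\infty)$ supported in $B_{qR}$, and a vector $\theta\in\mathbb R^2$ with $\|\theta\|_1=1/R$, such that every product $Q$ of $q$ periods satisfies
\begin{equation}\label{eq:gain}
\delta_v(Qf)\le\sum_u\gamma(u)\,\delta_{v+u}(f)\qquad\text{for all $v$ and all local }f,
\end{equation}
and
\begin{equation}\label{eq:small}
\sum_u\gamma(u)\,e^{-\theta\cdot u}\le\tfrac12 .
\end{equation}
Moreover, there are four such pairs $(\gamma_i,\theta_i)$ with $\max_i\theta_i\cdot v\ge|v|/(4R)$ for all $v$.
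\end{theorem}

Inequality \eqref{eq:small} is the linear small-gain condition for the gains $\gamma$, with weight $e^{-\theta\cdot v}$ at subsystem $v$. It has the following consequence.

\begin{theorem}\label{thm:dwell}
Let Assumptions~\ref{as:dens} and~\ref{as:dwell} hold. There is $c=c(S)>0$, and for each $a$ there is $C=C(S,a)$, with the following property. For every admissible schedule $(Q_k)$, all times $k\le k'$, and every measurable $f:X^{B_a}\to[0,1]$,
\begin{equation}\label{eq:decay}
\delta_v(Q_k\cdots Q_{k'-1}f)\le C\,e^{-c(k'-k)}\,e^{-c|v|}.
\end{equation}
In particular, the laws on $B_a$ of any two trajectories approach each other exponentially fast in total variation.
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption~\ref{as:dens} hold.
\begin{itemize}
\item[(i)] If $\tm(L)=o(L^{1/20})$, there is $k_d$ such that Theorems~\ref{thm:gain} and~\ref{thm:dwell} apply to all synchronous switching signals with dwell-time $k_d$.
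\item[(ii)] If $\tm(L)=O(\log L)$, they apply for every large $G$, with $k_d=O(\log G)$.
\end{itemize}
\end{corollary}

The proofs of these three statements are given in the Appendix.

\section{Construction of the Gains}

We follow an observable backward in time. Its support can advance by one site per step. We show that a mixing mode pushes one side of the support back much faster, up to a small error. The difficulty is to do so locally, regardless of what happens far away.

\subsection{A Good Direction}
For a submodular function $F$ on finite subsets of $\Z^2$ and disjoint finite sets $K,A$, write $F(K|A)=F(K\cup A)-F(A)$. This quantity decreases as $A$ grows. For infinite $A$, it is defined as the infimum over finite subsets of $A$.

\begin{lemma}\label{lem:dir}
Let $S\ge S_0$ be an integer. Let $F$ be translation invariant and submodular, with
\begin{equation}\label{eq:area}
0\le F(A)\le\beta\,|(A+B_s)\setminus A|\qquad\text{for all finite }A,
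\end{equation}
where $s$ is an integer, $1\le s\le2S$, and $\beta s\le 2S$. Then there are an integer $j\in[1,S^6]$, the half-plane $\HH=\{v:v_2\le jv_1\}$, and a set $K$ with $\HH\cap B_{3S}\subseteq K\subseteq\HH\cap B_{S^{14}}$, such that
\[
F\big(K\,|\,(\HH\setminus K)\cap B_\ell\big)-F\big(K\,|\,\HH\setminus K\big)\le S^{-3}.
\]
\end{lemma}

When $F$ comes from an entropy, the lemma says that the notch $K$ can be resampled from nearby sites of $\HH$ without disturbing its correlations with the rest of $\HH$.

\subsection{Removing a Notch}

\begin{lemma}\label{lem:trim}
Under Assumptions~\ref{as:dens} and~\ref{as:dwell}, there are $j,\HH,K$ of the form given in Lemma~\ref{lem:dir}, common to all modes, with the following property. For each mode $p$, there are a box $W$ with $B_\ell\subseteq W\subseteq B_{R/2}$ and a Markov operator $\mathcal R$ such that:
\begin{itemize}
\item $\mathcal R$ resamples the coordinates in $K$ from a law that depends only on the coordinates in $(\HH\setminus K)\cap B_\ell$;
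\item every local $f$ that depends only on $\HH\cup W^c$ satisfies
\[
\|\Pk_p^{2t}(f-\mathcal Rf)\|\le\|f\|/S .
\]
\end{itemize}
\end{lemma}

Define the \emph{height} $n(v)=(v_2-jv_1)/(j+1)$, and note that $|n(v)|\le|v|$. For a finite nonempty set $U$, put
\[
U^+=(U+B_R)\cap\{n>1+\min\nolimits_Un\}.
\]

\begin{proposition}\label{prop:period}
Under Assumptions~\ref{as:dens} and~\ref{as:dwell}, every period $Q$, finite nonempty $U$, and local $f$ satisfy
\begin{equation}\label{eq:period}
\delta_U(Qf)\le\delta_{U^+}(f)+R^{-10}|U|\,\delta_{U+B_R}(f).
\end{equation}
\end{proposition}

Inequality \eqref{eq:period} survives taking a maximum over periods $Q$, which is why it also applies to feedback. The results of this section are proved in the Appendix.

\section{Finite Abstractions and Controller Synthesis}\label{sec:abs}

\begin{definition}
An \emph{$(\eta,r)$-approximation} of the network is a process $\tilde x(k)\in X^{B_{r+1}}$, adapted to some filtration, with the following property. Given the past, the variables $\tilde x_v(k+1)$, $v\in B_r$, are independent, and each has a law within total variation distance $\eta$ of the law prescribed by the current local kernel at $\tilde x(k)$. No condition is placed on the layer $B_{r+1}\setminus B_r$.
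\end{definition}

A ring with $N\ge2r+3$ subsystems, a torus of side $N\ge 2r+3$, and a grid containing $B_{r+1}$ are $(0,r)$-approximations.

Now let $\Pi:X\to X$ send each cell of a finite partition to a representative point. Suppose that applying $\Pi$ to all arguments changes each transition law by at most $\eta$. For transition laws that are Lipschitz in total variation, and feedback that uses quantized states, $\eta$ is proportional to the cell diameter. Keep only the subsystems in $B_r$, freeze the surrounding layer, and evaluate all transition laws at $\Pi\tilde x$. This gives an $(\eta,r)$-approximation whose quantization is a finite MDP, denoted $\widehat\Sigma$. It is the usual grid abstraction of a patch of the network. For a chain, only one row is needed.

For synthesis, fix a finite set $\mathcal A$ of periods of length exactly $G$. At times $0,G,2G,\dots$, a \emph{supervisor} selects an element of $\mathcal A$, using the entire history of all subsystems. Its performance over a horizon $T_d$ is $T_d^{-1}\E\sum_{k<T_d}\rho(x(k))$. The reward $\rho:X^{B_a}\to[0,1]$ is assumed constant on the cells of the partition. An example is the indicator that the subsystems in $B_a$ are safe.

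\begin{theorem}\label{thm:abs}
Let Assumptions~\ref{as:dens} and~\ref{as:dwell} hold. There are $c=c(S)>0$ and $C=C(S,a)$ such that the following statements hold for all $r\ge a$, with $\varepsilon=\eta+e^{-cr}$.
\begin{itemize}
\item[(i)] For every admissible schedule, the network and any $(\eta,r)$-approximation with the same initial state on $B_r$ have laws on $B_a$ within total variation distance $C\varepsilon$, at all times.
\item[(ii)] Let $\Sigma$ be any $(0,r)$-approximation. For every horizon divisible by $G$, the optimal performances of $\Sigma$ and $\widehat\Sigma$, from corresponding initial states, differ by at most $C\varepsilon$.
\item[(iii)] Let $M=\lceil\varepsilon^{-1/2}\rceil$. Apply the optimal $M$-period policy of $\widehat\Sigma$ repeatedly to the quantized state of $\Sigma$ on $B_r$. For every horizon divisible by $MG$, this supervisor is within $C\sqrt\varepsilon$ of the optimum for $\Sigma$.
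\end{itemize}
\end{theorem}

The proof is in the Appendix. For bounded Euclidean state sets and Lipschitz transition laws, an $\epsilon$-optimal supervisor is thus obtained from an MDP with $\exp(O(\log^{d+1}(1/\epsilon)))$ states. Here $d=1$ for rings and $d=2$ for planar grids. The number of subsystems does not enter.

\section{Case Study}

\subsection{A Traffic Ring}
Saturating the traffic model of \cite{LSZ} to $[0,20]$ gives
\[
x_i(k+1)=\mathrm{sat}\big(0.39\,x_i(k)+0.36\,x_{i-1}(k)+b_p+\varsigma_i(k)\big),\qquad b_p\in\{0,8\},
\]
with standard Gaussian noise. Under common noise, each mode contracts the maximum norm by the factor $0.75$. One further step turns this into closeness in total variation, so $\tm(L)=O(\log L)$.

Local feedback on the traffic lights can destroy this contraction. By Corollary~\ref{cor}, it suffices to give all lights the same color for $O(\log G)$ out of every $G$ steps. Then Theorem~\ref{thm:abs} applies to the closed loop under any quantized nearest-neighbor feedback, for every sufficiently long ring.

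\subsection{Constant Weights Do Not Suffice}\label{sub:tilt}
Consider a chain with one mode and states $(y,u,g)\in\{0,1\}^3$. At each step, $u_i$ is replaced by a fresh fair bit, $g_i$ is multiplied by a fresh fair bit, and
\[
y_i(k+1)=y_i(k)+(1-g_i(k))\,u_i(k)+(1-g_{i+1}(k))\,u_{i+1}(k)\pmod 2 .
\]
If $k\ge2$ and $g(k-1)$ vanishes on $[-L,L+1]$, then $(y,u)(k)$ is uniform on $[-L,L]$. This condition fails with probability at most $(2L+2)2^{1-k}$. Hence $\tm(L)=O(\log L)$, and our results apply.

Now start from $g\equiv1$, and flip $y_0$. After any number $\tau$ of steps, there are almost surely sites $i\le0<i'$ with $g_i=g_{i'}=1$. The parity $y_i+\dots+y_{i'-1}$ has then been conserved. So the two laws at time $\tau$ are mutually singular, and there are local functions $f$ with values in $[0,1]$ for which $\delta_0(\Pk^\tau f)$ is arbitrarily close to one. Any gains satisfying \eqref{eq:gain} for $\Pk^\tau$ therefore have $\sum_u\gamma(u)\ge1$. Thus \eqref{eq:small} fails with $\theta=0$, for every number of steps.

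\subsection{The Logarithmic Dwell-Time Is Optimal}
Let $X=\{0,1\}$, and let the mode multiply each state by a fresh fair bit, so that $\tm(L)=O(\log L)$. During the remaining $G-k_d$ steps of each period, replace each state by the maximum over its neighborhood. Suppose that $k_d\le\log_2G$.

Tile the plane by squares of side $h=\lfloor(G-k_d)/2\rfloor$. A square full of ones retains a one during the first $k_d$ steps, except with probability at most $\exp(-h^2/G)$. That one then fills its own square and the eight adjacent squares. For large $G$, the full squares dominate supercritical oriented site percolation \cite{Durrett}. The trajectory from all ones therefore has a one at the origin at the end of each period, with probability bounded away from zero. The trajectory from all zeros stays at zero, so the network does not forget.

\subsection{The Role of the Assumptions}\label{sub:limits}

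\emph{Identical subsystems.} Place disjoint rectangles in the plane, one with $h$ rows of length $2^h$ for each $h\ge2$. States are pairs $(y,u)$ of bits, and $u$ is always replaced by a fresh fair bit. In mode $1$, column $i$ and row $l$ of a rectangle evolve by
\[
y_{i,l}(k+1)=y_{i,l-1}(k)+\mathbf 1_{\{i>1\}}u_{i,l}(k)+\mathbf 1_{\{i<2^h\}}u_{i+1,l}(k)\pmod2 .
\]
The first row, and all sites outside the rectangles, receive fresh fair bits. Mode $2$ is the mirror image, with $l+1$ in place of $l-1$ and a fresh last row.

From time $2$ on, the rows are independent and uniform given their parities. The parities form a shift register, which a constant mode flushes in $h$ steps. Hence, under either mode, every box of radius $L$ is exactly uniform at all times $k\ge\max\{2,\log_2(2L+1)\}$. Yet alternating the modes every $h-1$ steps moves the parity of the first row back and forth forever. Since $h$ is arbitrary, no dwell-time exists.

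\emph{Bounded densities.} Take a chain, and start a copy of every rectangle above at every site, with one column per subsystem. The subsystems are now identical, with a countable product of bits as their state space. Both modes mix as before, and again no dwell-time exists.

\emph{Synchronization.} On a chain with states $(y,z)\in\{0,1\}^2$, let mode $1$ set $(y_i,z_i)$ to $(z_{i-1},0)$, and let mode $2$ set it to $(0,y_{i-1})$. Either mode reaches zero in two steps. If even sites always use mode $1$ and odd sites always use mode $2$, bits travel along the chain forever.

\section{Discussion}
For identical subsystems with bounded densities on a chain or a planar grid, sufficiently fast mixing of the modes implies a dwell-time and a common small-gain certificate. It follows that finite abstractions have local guarantees independent of network size and horizon.

The results have several limitations. The constants are very large, so the theorems establish existence and orders of growth and do not give a practical design rule. The constant in \eqref{eq:decay} may grow exponentially with $a$, so we do not show that the switched network again has logarithmic mixing time. The supervisors decide only at sampling instants. Finally, our argument does not extend to grids of dimension three or more, where the rim of a notch has a length that grows with its width. Whether a dwell-time always exists there is left open.

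\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
For an integer $i\ge1$, the \emph{$i$-coordinates} of $v$ are $(\sx,\sy)=(v_1,v_2-iv_1)$. Let $\prec$ be the translation-invariant total order that compares $\sy$ first and then $\sx$.

\emph{Step 1: conditioning on the past.} Put $\phi_h=F(0\,|\,\{u\prec0\}\cap B_h)$. Expanding $F(B_{h'})$ by the chain rule in the order $\prec$ gives, for $h'>h$,
\[
0\le F(B_{h'})\le|B_{h'-h}|\,\phi_h+|B_{h'}\setminus B_{h'-h}|\,F(\{0\}).
\]
Letting $h'\to\infty$ shows that $\phi_h\ge0$. By the chain rule again,
\begin{equation}\label{eq:pos}
F\big(A\,|\,\{\sy\le c\}\big)\ge0\qquad\text{for every finite }A\subseteq\{\sy>c\}.
\end{equation}
The same expansion gives $F(B_h)\ge|B_h|\phi_{2h}$. Together with \eqref{eq:area}, this yields
\begin{equation}\label{eq:up}
\phi_{2h}\le\frac{8\beta s}{2h+1}\le\frac{8S}{h}\qquad\text{for }h\ge S .
\end{equation}

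\emph{Step 2: some direction has cheap trapezoids.} Put $\mu=10S$ and $J=S^6$. In $i$-coordinates, define
\[
\mathsf T_{i,w}=\{-\mu i<\sy\le0,\ \ \sy\le\sx\le w-\sy\},\qquad
e_i(w)=F\big(\mathsf T_{i,w}\,|\,\{\sy\le-\mu i\}\big).
\]
We claim that, for every integer $w\ge\mu(J+1)$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^Je_i\big(w-\mu(i+1)\big)\le2\beta s\mu\le40S^2 .
\end{equation}
Let $c_i=w(J+1)^2+wi(i+1)/2$. For an integer $\lambda\ge0$, consider the polygon
\[
P_\lambda=\{v:\ v_2\ge0,\ \ v_1\le\lambda,\ \ v_2\le iv_1+c_i\ \text{ for }0\le i\le J+1\}.
\]
Replace $c_i$ by $c_i+\mu i$, successively for $i=1,\dots,J+1$. The final set is $P_{\lambda+\mu}-(\mu,0)$. For $i\le J$, the points added at stage $i$ are, in $i$-coordinates,
\[
c_i<\sy\le c_i+\mu i,\qquad \sy\le\sx+c_{i+1},\qquad \sy\le-\sx+c_{i-1}+\mu(i-1).
\]
To see that the other constraints are inactive, note that these points satisfy $-w(i+1)\le\sx\le-wi+\mu(i-1)$. Thus $\sx+wl\ge0$ for $l\ge i+2$, which gives the constraints of index above $i+1$. Also $\sx+wl+\mu\le0$ for $l\le i-1$, which gives the raised constraints of index below $i-1$. Finally, $\sx\le0$ and $v_2>c_i-wi(i+1)\ge0$.

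The added set is a translate of $\mathsf T_{i,w-\mu(i+1)}$, and the set before stage $i$ lies in $\{\sy\le c_i\}$. By submodularity, stage $i$ increases $F$ by at least $e_i(w-\mu(i+1))$. Stage $J+1$ does not decrease $F$, by \eqref{eq:pos}. Hence the left side of \eqref{eq:sum} is at most $F(P_{\lambda+\mu})-F(P_\lambda)$, for every $\lambda$.

The part of $P_\lambda$ with $v_1\ge0$ is a rectangle of height $c_0$. So \eqref{eq:area} gives $0\le F(P_\lambda)\le2\beta s\lambda+O(1)$ as $\lambda\to\infty$ with $w$ fixed. Averaging over $\lambda=0,\mu,2\mu,\dots$ proves \eqref{eq:sum}. Consequently, some $j\le J$ satisfies
\begin{equation}\label{eq:cheap}
\liminf_{w\to\infty}e_j(w)\le40S^{-4}.
\end{equation}

\emph{Step 3: the notch.} Use $j$-coordinates, so that $\HH=\{\sy\le0\}$, and put
\[
K=\{|\sx|-\mu j<\sy\le0\},\qquad \mathbb L=\{\sy\le-\mu j\}.
\]
Points of $B_{3S}$ satisfy $|\sx|+|\sy|\le3S(j+2)<\mu j$, so $\HH\cap B_{3S}\subseteq K$. Also $K\subseteq B_{20S^{13}}\subseteq B_{S^{14}}$ and $|K|=(\mu j)^2\le100S^{14}$.

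Let $\mathsf T'$ and $\mathsf T''$ be the translates of $\mathsf T_{j,w}$ by $-(w+\mu j)$ and by $\mu j$ in the coordinate $\sx$. They adjoin $K$ on its two sides. As $w\to\infty$, the set $\mathbb L\cup\mathsf T'\cup\mathsf T''$ increases to $\HH\setminus K$. By \eqref{eq:pos} and submodularity,
\[
F(K\,|\,\mathbb L\cup\mathsf T'\cup\mathsf T'')
=F(K\cup\mathsf T'\cup\mathsf T''\,|\,\mathbb L)-F(\mathsf T'\cup\mathsf T''\,|\,\mathbb L)\ge-2e_j(w).
\]
So \eqref{eq:cheap} gives $F(K\,|\,\HH\setminus K)\ge-80S^{-4}$.

Finally, expand $F(K\,|\,(\HH\setminus K)\cap B_\ell)$ in the order $\prec$. Each $v\in K$ is conditioned on a set containing $\{u\prec v\}\cap(v+B_{2h})$, where $h=\lfloor\ell/4\rfloor$. By \eqref{eq:up}, the sum is at most $40S|K|/\ell\le4000S^{-4}$. The lemma follows, since $4080S^{-4}\le S^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Fix a mode $p$, and realize it as $x_v(k+1)=f_p(x_{v+B_1}(k),\varsigma_v(k))$ with i.i.d.\ noise. Let $Z$ be the state after $t$ steps from a constant configuration. Let $Y$ be obtained from $Z$ by $t$ further steps, with fresh noise $\varsigma(0),\dots,\varsigma(t-1)$.

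\emph{Step 1: an entropy satisfying \eqref{eq:area}.} Put $\Lambda=100\ell$, and choose $\omega$ uniformly in $(\Z/\Lambda\Z)^2$, independently of everything else. Call the sets $\{v_1\equiv\omega_1\}$ and $\{v_2\equiv\omega_2\}$, taken modulo $\Lambda$, the \emph{walls}. Let $\Gamma_\omega$ be the set of sites within distance $t$ of a wall, and let
\[
\xi=\big(\varsigma_u(k):\ u\in\Gamma_\omega,\ 0\le k\le t-2\big).
\]
Let $\Ent(A)$ be the conditional entropy of $Y_A$ given $(Z,\omega,\xi)$, relative to $\nu^A$. That is, $\Ent(A)$ is minus the expected relative entropy of the conditional law with respect to $\nu^A$. This set function is translation invariant and submodular.

Given $Z$ and all noise up to time $t-2$, the variables $Y_v$ are independent and have densities at most $D$. Hence
\[
-b|A|\le\Ent(A\,|\,A')\le0\qquad\text{for disjoint }A,A'.
\]
Moreover, given $(Z,\omega,\xi)$, the restrictions of $Y$ to sets at distance greater than $2t$ are independent.

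Let $h_p=\Ent(0\,|\,\{u\prec0\})\le0$ for one fixed order $\prec$ as in the previous proof, and put $F_p(A)=\Ent(A)-h_p|A|$. The chain rule gives $F_p\ge0$. With $\bar A=A+B_{2t}$, the chain rule and the independence just noted give
\[
h_p|\bar A|\ \ge\ \Ent(\bar A\,|\,\bar A^c)\ \ge\ \Ent(A)-b\,|\bar A\setminus A| .
\]
Thus $F_p(A)\le b|\bar A\setminus A|$.

Apply Lemma~\ref{lem:dir} to $\sum_pF_p$, with $\beta=bm$ and $s=2t$. This is allowed because $t\le G$ and $bmG\le S$. Each mode contributes a nonnegative term to the difference bounded there, so the bound holds for each mode separately.

\emph{Step 2: choosing the box.} Write $A=\HH\setminus K$ and $A_\ell=A\cap B_\ell$. In terms of conditional mutual information, we have shown that
\[
I\big(Y_K;\,Y_{A\cap B_\Lambda}\,|\,Y_{A_\ell},Z,\xi,\omega\big)\le S^{-3}.
\]
With probability at least $1/2$, the set $\Gamma_\omega$ misses $B_{\ell+t}$. We may therefore fix such a value of $\omega$ for which the mutual information is at most $2S^{-3}$. Let $W$ be the box of sites strictly between the walls that surround the origin. Then $B_\ell\subseteq W\subseteq B_\Lambda\subseteq B_{R/2}$. Given $Z$, the vector $Y_{B_\ell}$ is independent of $\xi$. Hence
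\begin{equation}\label{eq:cmi}
I\big(Y_K;\,\xi,Y_{A\cap W}\,|\,Y_{A_\ell},Z\big)\le2S^{-3}.
\end{equation}

We next remove the conditioning on $Z$. Let $\pi_z$ be the law of $Y_{B_\ell}$ given $Z=z$, let $\pi_*$ be any one of these laws, and put $\eta_0=R^{-3}$. By the definition of $t$, the measure $\pi_z-\pi_z\wedge\pi_*$ has mass at most $\eta_0$. Its density with respect to $\nu^{B_\ell}$ is at most $D^{|B_\ell|}$. The log-sum inequality therefore gives
\[
\mathrm{KL}\big(\pi_z\,\|\,(1-\eta_0)\pi_*+\eta_0\nu^{B_\ell}\big)
\le\log\frac1{1-\eta_0}+\eta_0\Big(b|B_\ell|+\log\frac1{\eta_0}\Big)\le S^{-3}.
\]
It follows that $I(Y_K;Z\,|\,Y_{A_\ell})\le I(Y_{B_\ell};Z)\le S^{-3}$. Adding this to \eqref{eq:cmi} yields
\begin{equation}\label{eq:cmi2}
I\big(Y_K;\,Z,\xi,Y_{A\cap W}\,|\,Y_{A_\ell}\big)\le3S^{-3}.
\end{equation}

\emph{Step 3: resampling.} Let $\mathcal R$ resample the coordinates in $K$ from the conditional law of $Y_K$ given $Y_{A_\ell}$. Start the last $t$ steps from an arbitrary configuration $z$. Let $e(z)$ be the total variation distance between the laws of $(\xi,Y_{\HH\cap W})$ with and without resampling. Then $e(z)$ depends only on the coordinates in $W+B_t\subseteq B_R$. By \eqref{eq:cmi2} and Pinsker's inequality, $\E\,e(Z)\le(3S^{-3}/2)^{1/2}$.

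Any noise variable that can influence both $Y_W$ and $Y_{W^c}$ has time index at most $t-2$ and lies within distance $t$ of a wall. It therefore belongs to $\xi$. So, for fixed $z$, the vectors $Y_W$ and $Y_{W^c}$ are conditionally independent given $\xi$. Hence adjoining $Y_{W^c}$ does not increase the distance $e(z)$. For $f$ depending only on $\HH\cup W^c$, this gives
\[
|\Pk_p^t(f-\mathcal Rf)(z)|\le2e(z)\|f\|.
\]
For any $x$, the marginal of $\Pk_p^t(x,\cdot)$ on $B_R$ is within $R^{-3}$ of that of $Z$. Therefore
\[
|\Pk_p^{2t}(f-\mathcal Rf)(x)|\le2\big(\E\,e(Z)+R^{-3}\big)\|f\|\le\|f\|/S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:period}]
Put $s=2t$ and $\kappa=200$. Since $\kappa s\le k_d$, we can write $Q=\Pk_p^{\kappa s}Q''$, where $Q''$ is a product of at most $G-\kappa s$ local kernels. We first show that
\begin{equation}\label{eq:one}
\delta_0(Qf)\le2S^{-\kappa}\|f\|\qquad\text{if $f$ depends only on }\{n\le1\}\cup B_R^c .
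\end{equation}
Let $a_i=1+G-(\kappa-i)s$. The vector $(-1,1)$ has height one, so the translate of $\HH$ by $a_i(-1,1)$ is $\{n\le a_i\}$. Let $\mathcal R_i$ be the corresponding translate of $\mathcal R$, and define
\[
f_0=Q''f,\qquad f_{i+1}=\Pk_p^s(f_i-\mathcal R_if_i)\quad(0\le i<\kappa).
\]
By induction, $f_i$ depends only on $\{n\le a_i\}\cup B_{R-G-is}^c$. For $i<\kappa$ we have $1\le a_i\le G$, so the translate of $W$ lies in $B_{R-2G}$. Lemma~\ref{lem:trim} thus applies to $f_i$, and gives $\|f_\kappa\|\le S^{-\kappa}\|f\|$.

The function $\mathcal R_if_i$ does not depend on any coordinate in $a_i(-1,1)+B_{3S}$, and this set contains $B_G$. In the identity
\[
Qf=f_\kappa+\sum_{i<\kappa}\Pk_p^{(\kappa-i)s}\,\mathcal R_if_i,
\]
no term of the sum depends on the coordinate at the origin, because $(\kappa-i)s\le G$. This proves \eqref{eq:one}. The same bound holds at any other site, since translates of periods are periods.

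Now let $x=x'$ outside $U$. Change one coordinate at a time, and use \eqref{eq:one} with $S^{-\kappa}=R^{-10}$. The marginals of $Q(x,\cdot)$ and $Q(x',\cdot)$ on the complement of $U^+$ are then within distance $R^{-10}|U|$. Their marginals on the complement of $U+B_R$ are equal, since $G\le R$. Couple the latter coordinates identically. Given these, couple the remaining coordinates outside $U^+$ maximally. The two outputs always agree outside $U+B_R$, and they agree outside $U^+$ except with probability $R^{-10}|U|$. This gives \eqref{eq:period}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Apply \eqref{eq:period} $q$ times, starting from $U=\{v\}$ and discarding empty sets. All sets that appear lie in $v+B_{qR}$. At each step there are two terms:
\begin{itemize}
\item $U$ becomes $U^+$, with weight one, and its minimal height increases by at least one;
\item $U$ becomes $U+B_R$, with weight at most $\zeta:=R^{-10}(2qR+1)^2\le9R^{-4}$, and its minimal height decreases by at most $R$.
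\end{itemize}
Using $\delta_U\le\sum_{u\in U}\delta_u$ at the end, we obtain \eqref{eq:gain} with
\[
\gamma(u)=\sum_{i=0}^q\binom qi\zeta^i\,\mathbf 1\{u\in B_{qR},\ n(u)\ge q-i-iR\}.
\]
Define $\theta$ by $\theta\cdot u=n(u)/R$. Then $\|\theta\|_1=1/R$, and
\[
\sum_u\gamma(u)e^{-\theta\cdot u}\le(2qR+1)^2\big(e^{-1/R}+e\,\zeta\big)^q\le9R^6e^{-R/2}\le\tfrac12 .
\]

The vector $\theta$ is a positive multiple of $(-j,1)$, so its argument lies in $[135^\circ,180^\circ)$. The assumptions are invariant under rotations by $90^\circ$. Applying the result to the four rotated networks gives four vectors whose consecutive arguments differ by at most $135^\circ$. For any $v\neq0$, one of them makes an angle of at most $67.5^\circ$ with $v$. For this vector, $\theta_i\cdot v\ge\cos(67.5^\circ)|v|/(\sqrt2R)\ge|v|/(4R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dwell}]
Fix one of the four vectors $\theta$, and set $\|f\|_\theta=\sup_ve^{\theta\cdot v}\delta_v(f)$. Initially, $\|f\|_\theta\le e^{a/R}$. By Theorem~\ref{thm:gain}, a product of $q$ periods multiplies this seminorm by at most $1/2$. A product of $h$ arbitrary local kernels multiplies it by at most $(2h+1)^2e^{h/R}$.

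The interval from $k$ to $k'$ splits into at least $(k'-k)/(qG)-3$ blocks of $q$ complete periods, and two end pieces of length at most $(q+1)G$. Hence
\[
\delta_v(Q_k\cdots Q_{k'-1}f)\le C\,2^{-(k'-k)/(qG)}e^{-\theta\cdot v}.
\]
Choosing the best of the four vectors for each $v$, and using $G\le S$, gives \eqref{eq:decay}. Summing over $v$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), put $k_d=400\,\tm(S^{20})$ and $G=2k_d$. Then $bmG=o(S)$, so Assumption~\ref{as:dwell} holds for large $S$. Each interval on which the signal is constant splits into pieces with lengths in $[k_d,2k_d)$, and these pieces are periods. For (ii), put $S=\max\{S_0,\lceil bmG\rceil\}$ and $k_d=400\,\tm(S^{20})$. Then $k_d=O(\log G)$, and $k_d\le G$ for large $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
Extend $\tilde x(k)$ to $\Z^2$ by a fixed symbol. Implied constants depend only on $S$ and $a$, and $c$ may be decreased finitely many times.

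Let $g$ be local, with $\delta_v(g)\le\chi e^{-c|v|}$ for some $\chi>0$. Freezing the coordinates outside $B_r$ changes $g$ by at most $\sum_{|v|>r}\delta_v(g)$. Changing the law of coordinate $v$ by $\eta$ changes its expectation by at most $\eta\,\delta_v(g)$. Hence, writing $\mathcal F_k$ for the filtration,
\begin{equation}\label{eq:step}
\E\big[g(\tilde x(k+1))\,|\,\mathcal F_k\big]=(Q_kg)(\tilde x(k))+O(\chi\varepsilon).
\end{equation}

(i) Apply \eqref{eq:step} to $g=Q_{k+1}\cdots Q_{k'-1}f$, for each $k<k'$. By \eqref{eq:decay}, we may take $\chi=O(e^{-c(k'-k)})$, so the errors sum to $O(\varepsilon)$. The difference between the initial states outside $B_r$ contributes another $O(\varepsilon)$.

(ii) Let $V_i$ be the optimal total reward of the infinite network from time $iG$ to the horizon. Let $V_i^\alpha$ be the same quantity when the first choice is $\alpha\in\mathcal A$. Then
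\[
V_i=\max_\alpha V_i^\alpha,\qquad V_i^\alpha=\rho_\alpha+Q^\alpha V_{i+1}.
\]
Here $Q^\alpha$ is the kernel of the period $\alpha$, and the expected reward $\rho_\alpha\in[0,G]$ during that period depends only on $B_{a+G}$. Since $\delta_U(\max_\alpha g_\alpha)\le\max_\alpha\delta_U(g_\alpha)$, Proposition~\ref{prop:period} gives
\[
\delta_U(V_i)\le G\,\mathbf 1\{U\cap B_{a+G}\ne\emptyset\}+\delta_{U^+}(V_{i+1})+R^{-10}|U|\,\delta_{U+B_R}(V_{i+1}).
\]
Iterate this as in the proof of Theorem~\ref{thm:gain}. The total weight at each level is at most $(1+\zeta)^q\le2$. Therefore
\[
\delta_v(V_i)\le2qG\,\mathbf 1\{|v|\le a+G+qR\}+\sum_u\gamma(u)\,\delta_{v+u}(V_{i+q}).
\]
By \eqref{eq:small}, this implies $\|V_i\|_\theta\le O(1)+\frac12\|V_{i+q}\|_\theta$. During the last $q$ periods, $V_i$ is bounded by $qG$ and depends only on $B_{a+qG}$. Using all four vectors $\theta$, we obtain
\begin{equation}\label{eq:value}
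\delta_v(V_i)=O(e^{-c|v|}),\qquad\text{uniformly in $i$ and in the horizon.}
\end{equation}
The same bound holds for the values at the intermediate times of a period, because they are obtained from $V_{i+1}$ by at most $G$ local steps. Summing \eqref{eq:step} over time gives, for any approximation and any supervisor with choices $\alpha_i$,
\begin{equation}\label{eq:regret}
\E\sum_{k<T_d}\rho(\tilde x(k))=V_0(\tilde x(0))-\E\sum_i\big(V_i-V_i^{\alpha_i}\big)(\tilde x(iG))+O(T_d\,\varepsilon).
\end{equation}
The subtracted sum is nonnegative, and it vanishes for the supervisor that maximizes $V_i^\alpha$. So the optimal total reward of every approximation is $V_0+O(T_d\varepsilon)$. In the approximation that defines $\widehat\Sigma$, transitions and rewards depend only on the quantized state, so its optimal value is that of $\widehat\Sigma$. This proves (ii).

(iii) We may assume that $\varepsilon\le1$. Take the horizon $MG$. Apply \eqref{eq:regret} from each sampling instant, with the first choice prescribed. It shows that the action values of $\widehat\Sigma$ are within $O(M\varepsilon)$ of $V_i^\alpha$, at every state. Hence each choice that is optimal for $\widehat\Sigma$ satisfies $V_i-V_i^{\alpha_i}=O(M\varepsilon)$.

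By \eqref{eq:regret} for $\Sigma$, the proposed supervisor earns at least $\inf V_0-O(M^2\varepsilon)$ in expectation during each run of $M$ periods. Any supervisor earns at most $\sup V_0+O(M\varepsilon)$. Summing \eqref{eq:value} over $v$ gives $\sup V_0-\inf V_0=O(1)$. The loss per step is therefore $O(1/M+M\varepsilon)=O(\sqrt\varepsilon)$.
\end{proof}

\end{document}
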